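\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xR}{{]}{-\infty},+\infty]}
\newcommand{\ps}{\smallbreak}
\newcommand{\del}{\partial}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tf}{\tilde f}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{The monotone polar of subdifferentials in the bidual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lassonde described the monotone polar in $X\times X^*$ of the subdifferential of a lower semicontinuous function by a property of increase along rays. We carry this description to $X^{**}\times X^*$, using a canonical extension of the function to the bidual. Increase along rays is necessary for every subdifferential on every Banach space, and it characterizes the polar of the Fr\'echet subdifferential on Asplund spaces. No convexity or growth condition is needed. We also show that the characterization holds for all subdifferentials exactly when $X$ is reflexive, for the Fr\'echet subdifferential exactly when $X$ is Asplund, and for a suitable subdifferential over each countable subset of $X^{**}$ exactly when $X$ does not contain $\ell_1$.
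\end{abstract}


\maketitle

Let $X$ be a Banach space. To a graph $T\subset X\times X^*$ and a real number $\eps$ we attach the set
$$
T^\eps:=\{(\xi,x^*)\in X^{**}\times X^*:\la y^*-x^*,y-\xi\ra\ge-\eps,\quad\forall (y,y^*)\in T\}.
$$
We call $T^0$ the \textit{bidual polar} of $T$. Its trace on $X\times X^*$ is the usual monotone polar, and for monotone $T$ it is the extension introduced by Gossez \cite{Gos71}. Our purpose is to compute these sets when $T$ is a subdifferential $\del f$ of an arbitrary proper lower semicontinuous function.

Two cases are known. For convex $f$, the set $(\del f)^0$ is the inverse of the subdifferential of the conjugate $f^*$ \cite{Gos71,Roc70}. For general $f$, Lassonde \cite[Theorem 3.1]{Las14} proved that a pair $(x,x^*)$ with $x\in X$ lies in $(\del f)^0$ if and only if $f-x^*$ increases along the rays issued from $x$, whichever subdifferential is used. The results of \cite{LasBR,SW} on polars of nonconvex subdifferentials also concern $X\times X^*$, and they require a quadratic minorant of $f$.

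We define an extension $\tf$ of $f$ to $X^{**}$, equal to $f^{**}$ when $f$ is convex, and we denote by $R^\eps f$ the set of pairs $(\xi,x^*)\in X^{**}\times X^*$ such that
$$
t\mapsto(\tf-x^*)(\xi+t(y-\xi))+\eps\log t\quad\mbox{is nondecreasing on }{]0,1]},\quad\forall y\in X.
$$
Our main result, Theorem \ref{main}, states that every subdifferential satisfies $(\del f)^\eps\subset R^\eps f$, with equality over $X\times X^*$, and that the Fr\'echet subdifferential on an Asplund space satisfies
$$
(\del_Ff)^\eps=R^\eps f .
$$
Both known cases follow from this theorem with $\eps=0$.
\ps
A point of $X^{**}$ will be handled through the bounded convex subsets of $X$ whose weak$^*$ closure contains it. Sections \ref{S1} and \ref{S2} therefore treat Minty variational inequalities in which the unknown point is replaced by such a set, first for subderivatives and then for subdifferentials. Section \ref{S3} contains the main theorem. In Section \ref{S4} we show that, unlike its trace on $X\times X^*$, the bidual polar may depend on the subdifferential. Three forms of the equality $(\del f)^0=R^0f$ turn out to characterize, respectively, reflexive spaces, Asplund spaces and spaces not containing $\ell_1$.

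%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Minty inequality of subderivative type for a convex set}\label{S1}

Throughout, $X$ is a real Banach space, viewed as a subspace of $X^{**}$, and $B_X$, $B_{X^*}$ are the closed unit balls of $X$ and $X^*$. The letter $f$ always denotes a proper lower semicontinuous function from $X$ to $\xR$. For a nonempty set $A\subset X$ we put
$$
f[A]:=\sup_{\delta>0}\,\inf f(A+\delta B_X)\in[-\infty,+\infty],
$$
so that $f[\{x\}]=f(x)$. The \textit{subderivative} of $f$ at $y\in\dom f$ along a nonempty bounded set $D\subset X$ is
$$
f'[y;D]:=\sup_{\delta>0}\ \liminf_{s\searrow0}\ \inf_{d\in D+\delta B_X}\frac{f(y+sd)-f(y)}{s}.
$$

The proposition below integrates a bound on this subderivative. Its models, with a single point and $\eps=0$, are \cite[Theorem 2.1]{CGR04} and \cite[Proposition 1.1]{Las14}. It belongs to the family of multidirectional inequalities and weak monotonicity criteria of Clarke--Ledyaev \cite{CL94} and Ledyaev--Zhu \cite{LZ05}, and its proof uses the ordering argument of Brezis--Browder \cite{BB76}.

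\begin{proposition}\label{deriv}
Let $U\subset X$ be open and convex, $C\subset\overline U$ be nonempty, bounded and convex, and $\eps\in\R$. The following assertions are equivalent:\ps
{\rm(a)} $f'[y;C-y]\le\eps$ for every $y\in U\cap\dom f$,\ps
{\rm(b)} $f[ty+(1-t)C]+\eps\log t\le f(y)$ for every $y\in U$ and $t\in{]0,1]}$,\ps
{\rm(c)} $t\mapsto f[ty+(1-t)C]+\eps\log t$ is nondecreasing on ${]0,1]}$ for every $y\in U$.
\end{proposition}

\begin{proof}
Assume (a). Fix $y\in U\cap\dom f$, $t\in{]0,1[}$ and $\lambda>\eps$. Take $r>0$ with $y+rB_X\subset U$, let $0<\delta\le tr/2$, and let $D$ be the closure of $C+\delta B_X$. For $\tau\in[t,1]$,
\begin{equation}\label{inU}
\tau y+(1-\tau)D\subset\tau(y+rB_X)+(1-\tau)\overline U\subset U.
\end{equation}
On $[1,1/t]\times X$ consider the lower semicontinuous function $F(u,w):=f(w/u)-\lambda\log u$. For $p=(u,w)$, let $S(p)$ be the set of points $p'=(u',w')\in[1,1/t]\times X$ such that
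$$
u'\ge u,\qquad w'-w\in(u'-u)D,\qquad F(p')\le F(p).
$$
Since $D$ is closed, bounded and convex, $S(p)$ is closed, contains $p$, and contains $S(p')$ whenever it contains $p'$. Starting from $p_0=(1,y)$, choose $p_{n+1}=(u_{n+1},w_{n+1})\in S(p_n)$ with
$$
u_{n+1}\ge\sup\{u:(u,w)\in S(p_n)\}-2^{-n}.
$$
The sequence $(u_n)$ converges, hence so does $(w_n)$, because $D$ is bounded. The limit $p=(u,w)$ belongs to every $S(p_n)$. Consequently all points of $S(p)$ have first coordinate $u$.

Put $z:=w/u$. Then $z\in u^{-1}y+(1-u^{-1})D$, so $z\in U$ by (\ref{inU}), and $f(z)\le f(y)+\lambda\log u$. Suppose $u<1/t$. By (a) at $z$, there are $s\in{]0,1[}$ with $u':=u/(1-s)\le1/t$ and $c\in D$ such that
$$
f(z+s(c-z))\le f(z)-\lambda\log(1-s).
$$
With $w':=u'(z+s(c-z))=w+(u'-u)c$ we get $(u',w')\in S(p)$ and $u'>u$, which is impossible. Hence $u=1/t$, and
$$
\inf f(ty+(1-t)C+2\delta B_X)\le f(z)\le f(y)-\lambda\log t.
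$$
Letting $\delta\searrow0$ and $\lambda\searrow\eps$ gives (b).

Assume (b). For $y\in U\cap\dom f$, $s\in{]0,1[}$ and $\delta>0$,
$$
\inf_{d\in C-y+\delta B_X}f(y+sd)\le f[(1-s)y+sC]\le f(y)-\eps\log(1-s),
$$
and (a) follows. Next, let $y\in U$, $t\in{]0,1]}$ and $\theta\in{]0,1[}$. For small $\delta>0$, the set $A:=ty+(1-t)C+\delta B_X$ lies in $U$. If $z\in A$, then
$$
\theta z+(1-\theta)C+(1-\theta)\delta B_X\subset A':=\theta ty+(1-\theta t)C+\delta B_X,
$$
so (b) at $z$ yields $\inf f(A')+\eps\log\theta\le f(z)$. Taking the infimum over $z\in A$ and letting $\delta\searrow0$, we obtain (c). Finally, (c) implies (b) by comparison with the value at $t=1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Minty inequality of subdifferential type for a convex set}\label{S2}

We write $\del_{cx}f$ for the subdifferential of convex analysis. At $y\in\dom f$, the Fr\'echet subdifferential $\del_Ff(y)$ consists of the $y^*\in X^*$ such that $f(y+h)\ge f(y)+\la y^*,h\ra+o(\|h\|)$. The Clarke subdifferential $\del_Cf(y)$ consists of the $y^*\in X^*$ majorized by the sublinear function
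$$
f^\uparrow(y;d):=\sup_{\delta>0}\ \limsup_{\substack{s\searrow0\\ (v,f(v))\to(y,f(y))}}\ \inf_{d'\in d+\delta B_X}\frac{f(v+sd')-f(v)}{s};
$$
see \cite{Cla90}. These sets are empty outside $\dom f$, and $\del_{cx}f\subset\del_Ff\subset\del_Cf$, with equalities for convex $f$.

By a \textit{subdifferential on $X$} we mean a rule $\del$ assigning to each $f$ a graph $\del f$ such that $\del_{cx}f\subset\del f\subset\del_Cf$, such that $\del(f-x^*)(y)=\del f(y)-x^*$ for all $y\in X$ and $x^*\in X^*$, and such that the following holds.

\medbreak\noindent
{\bf Fuzzy Separation Principle}.
{\it If $\varphi:X\to\R$ is convex and Lipschitz and $f+\varphi$ has a local minimum at $z\in\dom f$, then for every $\gamma>0$ there are $(v,v^*)\in\del f$ and $(w,w^*)\in\del_{cx}\varphi$ with $\|v-z\|\le\gamma$, $\|w-z\|\le\gamma$ and $\|v^*+w^*\|\le\gamma$.}
\medbreak

We say that $\del$ is \textit{exact} if this is also true for $\gamma=0$. All the subdifferentials considered in \cite{Las14} are exact, in particular $\del_C$ on every Banach space. The fuzzy form lets us include $\del_F$, which is a subdifferential on every Asplund space by a theorem of Fabian \cite{Fab89}; see also \cite[Theorem 2.33]{Mor06}.

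The next lemma passes from subderivatives to subgradients. It is a version for sets of the inequality of Jules and Lassonde \cite[Theorem 2.1]{JL13}. The penalization is of the kind used for multidirectional inequalities in \cite{ACL99,CL94}.

\begin{lemma}\label{link}
Let $\del$ be a subdifferential on $X$, $C\subset X$ be nonempty, bounded and convex, $y\in\dom f$ and $\eps\in\R$. If $f'[y;C-y]>\eps$, then there are pairs $(v,v^*)\in\del f$, with $v$ arbitrarily close to $y$, such that $\inf\la v^*,C-v\ra>\eps$.
\end{lemma}

\begin{proof}
Put $D:=C-y$ and choose $\eps<\eps'<\lambda<\mu<f'[y;D]$. Let $r>0$ be any number so small that $f\ge f(y)-1$ on $y+rB_X$. There are $\delta>0$ and $s_0\in{]0,1[}$ such that
\begin{equation}\label{cone}
f(y+sd)\ge f(y)+\mu s,\quad\forall s\in[0,s_0],\ \forall d\in D+\delta B_X.
\end{equation}
Decreasing $s_0$, we may assume that $s_0D\subset(r/2)B_X$ and $|\lambda|s_0\le\min\{1,\lambda-\eps'\}$. Set $\tau:=s_0/2$ and $\eta:=\min\{1,(\mu-\lambda)\tau\}$, take $k>0$ with $3/k\le\min\{\delta\tau,r/2\}$, and define
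$$
\varphi(x):=\inf\{k\|x-y-sd\|-\lambda s: s\in[0,s_0],\ d\in D\}.
$$
This function is $k$-Lipschitz, with $\varphi\ge-1$ and $\varphi(y)\le0$. It is convex because the pairs $(s,sd)$ form a convex set. Let $0<\gamma\le r$. Ekeland's principle provides $z\in y+rB_X$ such that $(f+\varphi)(z)\le f(y)$ and $z$ minimizes $f+\varphi+\gamma\|\cdot-z\|$ on $y+rB_X$.

Let $(s,d)\in[0,s_0]\times D$ satisfy $k\|z-y-sd\|-\lambda s<\varphi(z)+\eta$. Then
\begin{equation}\label{near}
f(z)+k\|z-y-sd\|-\lambda s<f(y)+\eta.
\end{equation}
It follows that $\|z-y-sd\|<3/k$, and so $\|z-y\|<r$. Moreover $s<\tau$. Otherwise $z\in y+s(D+\delta B_X)$, and (\ref{cone}) would give $f(z)-\lambda s\ge f(y)+\eta$, contrary to (\ref{near}).

Given $c\in C$, put $s':=(1-\tau)s+\tau\le s_0$ and write $(1-\tau)sd+\tau(c-y)=s'd'$ with $d'\in D$. Using $(s',d')$ in the definition of $\varphi$, we find
$$
\varphi(z+\tau(c-z))\le(1-\tau)k\|z-y-sd\|-\lambda s-\tau\lambda(1-s).
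$$
Since $\lambda(1-s)\ge\eps'$, taking the infimum over such pairs $(s,d)$ gives
\begin{equation}\label{descent}
\varphi(z+\tau(c-z))\le\varphi(z)-\tau\eps',\quad\forall c\in C.
\end{equation}

As $\|z-y\|<r$, the Fuzzy Separation Principle applies at $z$ to $f$ and $\varphi+\gamma\|\cdot-z\|$. Together with the sum rule of convex analysis, it yields $(v,v^*)\in\del f$ and $(w,w^*)\in\del_{cx}\varphi$ with $v,w\in z+\gamma B_X$ and $\|v^*+w^*\|\le2\gamma$. By (\ref{descent}), for $c\in C$,
$$
\tau\la w^*,c-z\ra\le\varphi(z+\tau(c-z))-\varphi(w)+\la w^*,w-z\ra\le-\tau\eps'+2k\gamma.
$$
Since $\|v-y\|\le2r$, we conclude that
$$
\inf\la v^*,C-v\ra\ge\eps'-\gamma\Big(\frac{2k}{\tau}+k+4r+2\sup_{d\in D}\|d\|\Big).
$$
The factor in parentheses does not depend on $\gamma$, so the right-hand side exceeds $\eps$ for small $\gamma$.
\end{proof}

Combining the lemma with Proposition \ref{deriv} gives the following theorem. The case $\eps=0$, $C=\{x\}\subset U$ contains \cite[Theorem 2.1]{Las14}, from which we borrow the argument for the converse with a singleton.

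\begin{theorem}\label{minty}
Let $\del$ be a subdifferential on $X$, $U\subset X$ be open and convex, $C\subset\overline U$ be nonempty, bounded and convex, and $\eps\in\R$. If
\begin{equation}\label{MVI}
\inf\la y^*,C-y\ra\le\eps,\quad\forall y\in U,\ \forall y^*\in\del f(y),
\end{equation}
then assertions {\rm(a)--(c)} of Proposition \ref{deriv} hold. The converse is true when $\del f\subset\del_Ff$, and also when $C$ is a singleton.
\end{theorem}

\begin{proof}
By Lemma \ref{link}, (\ref{MVI}) implies (a). If $y^*\in\del_Ff(y)$, then $\inf\la y^*,C-y\ra\le f'[y;C-y]$ because $C$ is bounded. This gives the first converse.

Suppose that (b) holds with $C=\{x\}$, and let $y\in U\cap\dom f$ and $\delta>0$. For $v\in U\cap\dom f$ with $\|v-y\|\le\delta$, the direction $x-v$ lies in $x-y+\delta B_X$, and
$$
f(v+s(x-v))-f(v)\le-\eps\log(1-s),\quad\forall s\in{]0,1[}.
$$
Hence $f^\uparrow(y;x-y)\le\eps$, and (\ref{MVI}) follows from $\del f\subset\del_Cf$.
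\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Bidual polar of subdifferentials}\label{S3}

For $\xi\in X^{**}$, let $\cC(\xi)$ be the family of bounded convex sets $C\subset X$ whose weak$^*$ closure in $X^{**}$ contains $\xi$. It is nonempty by Goldstine's theorem. Let $\cN(\xi)$ be the family of sets $C+\delta B_X$ with $C\in\cC(\xi)$ and $\delta>0$. We define $\tf:X^{**}\to[-\infty,+\infty]$ by
$$
\tf(\xi):=\sup_{C\in\cC(\xi)}f[C]=\sup_{V\in\cN(\xi)}\inf f(V).
$$
Convergence along $\cN(\xi)$ amounts to convergence to $\xi$ in the topology $\mathcal T_{CLB}$ that Simons \cite{Sim08} uses to define operators of type (ED). We shall prove directly the few properties that we need. For $y\in\dom f$ and $\zeta\in X^{**}$, put
$$
\tf'(y;\zeta):=\liminf_{s\searrow0}\frac{\tf(y+s\zeta)-f(y)}{s}.
$$
If $K\subset X^*$ is nonempty, convex and weak$^*$ compact, we write $\sigma_K(\zeta):=\sup\la K,\zeta\ra$ for $\zeta\in X^{**}$. This function is the biconjugate of its restriction to $X$. We call $(y,K)$ a \textit{supporting pair} of $f$ if $y\in\dom f$ and
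$$
f(y+h)+\sigma_K(h)\ge f(y)\quad\mbox{for all } h\in X \mbox{ near } 0.
$$

\begin{lemma}\label{ext}
Let $\xi\in X^{**}$.\ps
{\rm(i)} $\cN(\xi)$ is a filter base which converges weak$^*$ to $\xi$.\ps
{\rm(ii)} $\tf=f$ on $X$, and the extension of $f-x^*$ is $\tf-x^*$ for every $x^*\in X^*$.\ps
{\rm(iii)} If $f$ is convex, then $\tf=f^{**}$. If $f$ is convex and Lipschitz, then $f$ converges to $f^{**}(\xi)$ along $\cN(\xi)$.\ps
{\rm(iv)} If $(y,K)$ is a supporting pair of $f$, then $\tf'(y;\cdot)\ge-\sigma_K$ on $X^{**}$. If $y^*\in\del_Ff(y)$, then $\tf'(y;\cdot)\ge y^*$ on $X^{**}$.
\end{lemma}

\begin{proof}
Let $C\in\cC(\xi)$, let $\delta>0$, and let $A\subset X$ be a convex set whose weak$^*$ closure contains $\xi$. We first check that
\begin{equation}\label{meet}
C\cap(A+\delta B_X)\in\cC(\xi).
\end{equation}
If $W$ is a convex weak$^*$ neighbourhood of $\xi$, then $C\cap W\in\cC(\xi)$. Thus $0$ is in the weak closure, hence in the norm closure, of the convex set $(C\cap W)-A$. So $W$ meets $C\cap(A+\delta B_X)$, as required.

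(i) Given $C_1,C_2\in\cC(\xi)$, the set $C_3:=C_1\cap(C_2+\delta B_X)$ is in $\cC(\xi)$, and $C_3+\delta B_X\subset C_i+2\delta B_X$ for $i=1,2$. Hence $\cN(\xi)$ is a filter base. It converges to $\xi$ because $\{x\in C:|\la x^*,x-\xi\ra|<\delta\}\in\cC(\xi)$ for all $x^*\in X^*$ and $\delta>0$.

(ii) For $x\in X$ we have $\{x\}\in\cC(x)$, and $x$ is in the norm closure of every member of $\cC(x)$. So $\tf(x)=f(x)$. The second claim follows from (i).

(iii) The inequalities $f\ge x^*-f^*(x^*)$ and (i) give $\tf\ge f^{**}$. Let $\alpha>f^{**}(\xi)$. The epigraph of $f^{**}$ is the weak$^*$ closure of that of $f$, so (\ref{meet}) applies to $A:=\{f<\alpha\}$. Hence every member of $\cN(\xi)$ meets $A$, and $\tf(\xi)\le\alpha$. If $f$ is $k$-Lipschitz, then moreover $f\le\alpha+2k\delta$ on the member $(C\cap(A+\delta B_X))+\delta B_X$ of $\cN(\xi)$.

(iv) Let $\zeta\in X^{**}$ and $s>0$. By (iii), the functions $\|\cdot-y\|$ and $\sigma_K(\cdot-y)$ converge along $\cN(y+s\zeta)$ to $s\|\zeta\|$ and $s\sigma_K(\zeta)$. For small $s$ we therefore have $\tf(y+s\zeta)\ge f(y)-s\sigma_K(\zeta)$. For the last claim, take $K=-y^*+\delta B_{X^*}$ and let $\delta\searrow0$.
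\end{proof}

For $y\in X$ and $0<t<1$, the map $C\mapsto ty+(1-t)C$ is a bijection from $\cC(\xi)$ onto $\cC(\xi+t(y-\xi))$. Together with Lemma \ref{ext}(ii), this gives
\begin{equation}\label{ray}
\tf(\xi+t(y-\xi))=\sup_{C\in\cC(\xi)}f[ty+(1-t)C],\quad\forall t\in{]0,1]}.
\end{equation}
Apply this formula to $f-x^*$. The equivalence of (b) and (c) in Proposition \ref{deriv} shows that $(\xi,x^*)\in R^\eps f$ if and only if
\begin{equation}\label{end}
(\tf-x^*)(\xi+t(y-\xi))+\eps\log t\le(f-x^*)(y),\quad\forall y\in X,\ \forall t\in{]0,1]}.
\end{equation}
Letting $t\nearrow1$, we see that such a pair satisfies
\begin{equation}\label{slope}
\tf'(y;\xi-y)\le\la x^*,\xi-y\ra+\eps,\quad\forall y\in\dom f.
\end{equation}
We can now prove the main theorem.

\begin{theorem}\label{main}
Let $\del$ be a subdifferential on a Banach space $X$, let $f:X\to\xR$ be proper and lower semicontinuous, and let $\eps\in\R$. Then, in $X^{**}\times X^*$,
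$$
(\del f)^\eps\subset R^\eps f\subset(\del_Ff)^\eps.
$$
The first two sets have the same trace on $X\times X^*$, and all three coincide if $\del f\subset\del_Ff$. In particular, if $X$ is an Asplund space, then $(\del_Ff)^\eps=R^\eps f$.
\end{theorem}

\begin{proof}
Let $(\xi,x^*)\in(\del f)^\eps$ and put $g:=f-x^*$. For $C\in\cC(\xi)$ and $(y,y^*)\in\del g$,
$$
\inf\la y^*,C-y\ra\le\la y^*,\xi-y\ra\le\eps.
$$
By Theorem \ref{minty} with $U=X$, we have $g[ty+(1-t)C]+\eps\log t\le g(y)$ for all $y\in X$ and $t\in{]0,1]}$. Taking the supremum over $C$ and using (\ref{ray}), we obtain (\ref{end}). This is the first inclusion. The second follows from (\ref{slope}) and Lemma \ref{ext}(iv).

If $(x,x^*)\in R^\eps f$ with $x\in X$, then (\ref{end}) is assertion (b) of Proposition \ref{deriv} for $f-x^*$ and $C=\{x\}$. The converse part of Theorem \ref{minty} gives $(x,x^*)\in(\del f)^\eps$. Finally, $\del f\subset\del_Ff$ implies $(\del_Ff)^\eps\subset(\del f)^\eps$, and on an Asplund space we may take $\del=\del_F$.
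\end{proof}

For $\eps=0$, the statement about traces is Lassonde's theorem, the value $t=0$ being covered by lower semicontinuity. The condition $\del f\subset\del_Ff$ holds on every Banach space when $f$ is convex, or the sum of a convex function and a $C^1$ function.

One cannot replace $\tf$ by the weak$^*$ lower semicontinuous hull of $f$. If $f$ is the indicator function of the unit sphere of $\ell_2$, that hull is the indicator function of the ball. It increases along the rays issued from $0$, whereas $(0,0)\notin(\del f)^0$.
\ps
In $X\times X^*$, the polar of an exact subdifferential is contained in its graph \cite{JL13,Las14}. The counterpart in the bidual is a density property, which for convex functions goes back to \cite{Gos71,Roc70}.

\begin{corollary}\label{absorb}
Let $\del$ be a subdifferential on $X$ and let $(\xi,x^*)\in(\del f)^0$. Assume $\tf(\xi)>-\infty$, as is the case when $f$ is bounded below on bounded sets. Then $\tf(\xi)=f^{**}(\xi)$ and $\xi\in\del_{cx}f^*(x^*)$. Moreover, $(\xi,x^*)$ is the weak$^*\times$norm limit of a bounded net in $\del f$.
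\end{corollary}

\begin{proof}
Let $g:=f-x^*$, $C\in\cC(\xi)$ and $\delta>0$. For $y\in X$ and small $t>0$, we have $ty+(1-t)C\subset C+(\delta/2)B_X$. Theorem \ref{main} and (\ref{ray}) then give $\inf g(C+\delta B_X)\le g(y)$. Hence
$$
\inf g(C+\delta B_X)=\inf g(X)=-f^*(x^*).
$$
So $\tf(\xi)=\la x^*,\xi\ra-f^*(x^*)\le f^{**}(\xi)\le\tf(\xi)$, the last inequality being a consequence of Lemma \ref{ext}(i). These numbers are finite, which proves the first two claims.

Apply Ekeland's principle at a point of $C+\delta B_X$ where $g<\inf g(X)+\delta^2$, and then the Fuzzy Separation Principle. We get $(y,y^*)\in\del f$ with $y\in C+3\delta B_X$ and $\|y^*-x^*\|\le2\delta$. Since $C$ and $\delta$ are arbitrary, Lemma \ref{ext}(i) provides the net.
\end{proof}

The assumption on $\tf(\xi)$ cannot be omitted. On $c_0$, let $f(y):=\log\sum_n2^{-n}(y_n-1)^2$, and let $\xi:=(1,1,\dots)\in\ell_\infty$. The function $f$ is $C^1$ and $\la\nabla f(y),y-\xi\ra=2$ for all $y$. Thus $(\xi,0)\in(\del f)^0$, but $\nabla f$ stays away from $0$ on bounded sets.

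%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Bidual polar and geometry of the space}\label{S4}

We now ask when the first inclusion of Theorem \ref{main} is an equality. Outside Asplund spaces, Fr\'echet subgradients may fail to exist, and we use supporting pairs in their place. The next lemma, valid in every Banach space, allows us to shrink such pairs. A \textit{slice} of $M\subset X^*$ is a nonempty set of the form $\{a\in M:\la a,x\ra>c\}$ with $x\in X$ and $c\in\R$.

\begin{lemma}\label{slice}
Let $(y_0,K)$ be a supporting pair of $f$ and let $\gamma>0$. There is a nonempty convex weak$^*$ compact set $M\subset K$ such that, for every slice $S$ of $M$, some supporting pair $(y,K')$ of $f$ satisfies
$$
\|y-y_0\|<\gamma,\qquad f(y)<f(y_0)+\gamma,\qquad K'\subset S+\gamma B_{X^*}.
$$
\end{lemma}

\begin{proof}
Call a nonempty convex weak$^*$ compact set $L\subset K$ \textit{good} if $(y,L+\alpha B_{X^*})$ is a supporting pair for some $\alpha\in[0,\gamma[$ and some $y$ with $\|y-y_0\|<\gamma$ and $f(y)<f(y_0)+\gamma$. The set $K$ is good.

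We claim that \textit{if $L$ is good and $N\subset L$ is nonempty, convex and weak$^*$ compact, then either $N$ is good or $L\setminus N$ contains a good set.} Take $y$ and $\alpha$ as above, and $r>0$ such that $f(y+h)+\sigma_L(h)+\alpha\|h\|\ge f(y)$ on $rB_X$. For $0<\eta<r$, define
$$
\theta(s):=\sqrt{s^2+\eta^4}-\eta^2,\qquad\psi:=\sigma_N+\theta\circ(\sigma_L-\sigma_N).
$$
Then $\psi(0)=0$ and $\psi\ge\sigma_L-\eta^2$. So the function $G:=f(y+\cdot)+\psi+\alpha\|\cdot\|$ satisfies $G\ge G(0)-\eta^2$ on $rB_X$. By Ekeland's principle there is $h\in\eta B_X$ such that $G(h)\le G(0)$ and $G+\eta\|\cdot-h\|$ has a local minimum at $h$. In particular $f(y+h)\le f(y)-\sigma_N(h)$.

Put $s:=\sigma_L(h)-\sigma_N(h)\ge0$ and $\lambda:=\theta'(s)\in[0,1[$. As $d\to0$ in $X$,
\begin{align*}
\psi(h+d)-\psi(h)={}&(1-\lambda)\big(\sigma_N(h+d)-\sigma_N(h)\big)\\
&+\lambda\big(\sigma_L(h+d)-\sigma_L(h)\big)+o(\|d\|).
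\end{align*}
If $s=0$, then $\lambda=0$, and we set $L':=N$. If $s>0$, then $\lambda>0$. In this case we choose $0<\beta<\lambda s$ and set
$$
L':=(1-\lambda)N_\beta+\lambda L_\beta,\quad\mbox{where }A_\beta:=\{a\in A:\la a,h\ra\ge\sigma_A(h)-\beta\}.
$$
Every $a\in L'$ then satisfies $\la a,h\ra\ge\sigma_N(h)+\lambda s-\beta>\sigma_N(h)$, so that $L'\subset L\setminus N$. For $A=N$ and $A=L$, the functions $\sigma_A$ and $\sigma_{A_\beta}$ agree near $h$. In both cases, subadditivity therefore gives
$$
\psi(h+d)-\psi(h)\le\sigma_{L'}(d)+o(\|d\|).
$$
Hence $(y+h,L'+(\alpha+2\eta)B_{X^*})$ is a supporting pair. If $\eta$ is small enough, $L'$ is good, and the claim is proved.

Consider the convex weak$^*$ compact subsets of $K$ that meet every good set. The set $K$ is one of them, and by compactness so is the intersection of any chain of them. Zorn's lemma gives a minimal one, $M$. If $L$ is good, then $L\setminus M$ contains no good set, so $L\cap M$ is good by the claim. Let $S$ be a slice of $M$. By minimality, the convex weak$^*$ compact set $M\setminus S$ misses some good set $L$. Then $L\cap M$ is a good set contained in $S$.
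\end{proof}

For $\zeta\in X^{**}$ and $S\subset X^*$, let $\osc(\zeta,S):=\sup\la S-S,\zeta\ra$. We use the following result of E.~Saab and P.~Saab.

\medbreak\noindent
{\bf Scalar Dentability Theorem \cite{SS83}}.
{\it Suppose that $X$ has no subspace isomorphic to $\ell_1$. Then for every $\zeta\in X^{**}$ and $\gamma>0$, every nonempty bounded subset of $X^*$ has a slice $S$ with $\osc(\zeta,S)<\gamma$.}
\medbreak

Given $Z\subset X^{**}$, let $\del_Zf(y)$ be the set of all $y^*\in\del_Cf(y)$ such that
$$
\la y^*,\xi-y\ra\le\inf_{r>0}\,\sup\{\tf'(v;\xi-v):v\in\dom f,\ \|v-y\|\le r\},\quad\forall\xi\in Z.
$$

\begin{proposition}\label{dZ}
If $X$ has no subspace isomorphic to $\ell_1$ and $Z\subset X^{**}$ is countable, then $\del_Z$ is a subdifferential on $X$.
\end{proposition}

\begin{proof}
We may assume $Z\ne\emptyset$. By Lemma \ref{ext}, $\del_Ff\subset\del_Zf\subset\del_Cf$ and $\del_Z(f-x^*)(y)=\del_Zf(y)-x^*$. It remains to prove the Fuzzy Separation Principle.

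Let $\varphi$ be convex and $k$-Lipschitz, let $f+\varphi$ have a local minimum at $y_0\in\dom f$, and let $\gamma>0$. The set
$$
K_0:=\{a\in X^*:\la a,h\ra\le\varphi(y_0+h)-\varphi(y_0)+\gamma^2,\ \forall h\in X\}
$$
is convex and weak$^*$ compact. If $2k\|h\|\le\gamma^2$, it contains $\del_{cx}\varphi(y_0+h)$, whence $\varphi(y_0+h)-\varphi(y_0)\le\sigma_{K_0}(h)$. So $(y_0,K_0)$ is a supporting pair of $f$.

Let $(\xi_n)_{n\ge0}$ be a sequence in $Z$ taking each value infinitely often, and put $\gamma_{-1}:=\gamma$. Given a supporting pair $(y_n,K_n)$, choose $0<\gamma_n\le\gamma_{n-1}/2$ such that
\begin{equation}\label{lsc}
f\ge f(y_n)-2^{-n}\quad\mbox{on }y_n+2\gamma_nB_X.
\end{equation}
Lemma \ref{slice} and the Scalar Dentability Theorem give a supporting pair $(y_{n+1},K_{n+1})$ with
$$
\|y_{n+1}-y_n\|<\gamma_n,\qquad f(y_{n+1})<f(y_n)+\gamma_n,\qquad K_{n+1}\subset K_n+\gamma_nB_{X^*},
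$$
and
\begin{equation}\label{osc}
\osc(\xi_n-y_n,K_{n+1})\le\gamma_n(1+2\|\xi_n-y_n\|).
\end{equation}
The sequence $(y_n)$ converges to a point $y$ with $\|y-y_n\|\le2\gamma_n$. Lower semicontinuity gives $f(y)\le\liminf f(y_n)<\infty$, and then (\ref{lsc}) gives $f(y_n)\to f(y)$. The sets $K_n+2\gamma_nB_{X^*}$ decrease to a nonempty convex weak$^*$ compact set $K$, and they all lie in $mB_{X^*}$, where $m:=k+\gamma$. By compactness, $\sigma_{K_n}(d)\to\sigma_K(d)$ for each $d\in X$.

Fix $d\in X$ and $\delta>0$. Since $(y_n,K_n)$ is a supporting pair, we can choose $s_n\searrow0$ such that
$$
\inf_{d'\in d+\delta B_X}\frac{f(y_n+s_nd')-f(y_n)}{s_n}\ge-\sigma_{K_n}(d)-m\delta.
$$
It follows that $f^\uparrow(y;\cdot)+\sigma_K\ge0$ on $X$. Both terms are convex and vanish at $0$, and $\sigma_K$ is continuous. The sum rule of convex analysis at $0$ thus yields $y^*\in\del_Cf(y)$ with $-y^*\in K$.

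Let $\xi\in Z$, and let $n\to\infty$ through the indices with $\xi_n=\xi$. The point $-y^*$ is within $2\gamma_{n+1}$ of $K_{n+1}$, so Lemma \ref{ext}(iv) and (\ref{osc}) give
$$
\tf'(y_{n+1};\xi-y_{n+1})\ge-\sigma_{K_{n+1}}(\xi-y_{n+1})\longrightarrow\la y^*,\xi-y\ra.
$$
Hence $y^*\in\del_Zf(y)$. Finally, $\|y-y_0\|\le\gamma$, and $\|y^*+a\|\le\gamma$ for some $a\in K_0$. As $a$ is a $\gamma^2$-subgradient of $\varphi$ at $y_0$, the Br{\o}ndsted--Rockafellar theorem \cite{BR65} gives $(w,w^*)\in\del_{cx}\varphi$ with $\|w-y_0\|\le\gamma$ and $\|w^*-a\|\le\gamma$. Then $\|y^*+w^*\|\le2\gamma$, which suffices since $\gamma$ is arbitrary.
\end{proof}

The last theorem identifies the spaces in which the three forms of the equality hold. The example used in (C) is modelled on the octahedral norms of spaces containing $\ell_1$ \cite{God89}; on $\ell_1$ itself it is $\max\{0,1-\|\cdot\|\}$.

\begin{theorem}\label{spaces}
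Let $X$ be a Banach space.\ps
{\rm(A)} If $X$ is reflexive, then $(\del f)^0=R^0f$ for every $f$ and every subdifferential $\del$. If it is not, there is a Lipschitz function $f$ such that $(\del f)^0\ne R^0f$ for every exact subdifferential $\del$.\ps
{\rm(B)} $X$ is an Asplund space if and only if $(\del_Ff)^0=R^0f$ for every $f$.\ps
{\rm(C)} The following assertions are equivalent:\ps
\quad{\rm(a)} $X$ has no subspace isomorphic to $\ell_1$,\ps
\quad{\rm(b)} for every countable $Z\subset X^{**}$ there is a subdifferential $\del$ such that $(\del f)^\eps$ and $R^\eps f$ have the same trace on $(X\cup Z)\times X^*$, for all $f$ and all $\eps\in\R$,\ps
\quad{\rm(c)} for every $f$, the set $\{\xi\in X^{**}:(\xi,0)\in R^0f\}$ is convex.
\end{theorem}

\begin{proof}
Two of the counterexamples rest on the same observation. Let $(\ell_i)$ be an equi-Lipschitz family of affine functions on $X$, extended to $X^{**}$ by weak$^*$ continuity, and let $f:=\inf_i\max\{\ell_i,0\}$ on $X$. Then
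\begin{equation}\label{obs}
\ell_i(\xi)\le0\ \mbox{ for all } i\quad\Longrightarrow\quad(\xi,0)\in R^0f.
\end{equation}
Indeed, $\tf\le\max\{\ell_i,0\}$ on $X^{**}$ by Lemma \ref{ext}(i). Hence $\tf(\xi+t(y-\xi))\le tf(y)\le f(y)$, which is (\ref{end}).
\ps
(A) The reflexive case is contained in Theorem \ref{main}. If $X$ is not reflexive, it has a separable nonreflexive closed subspace $Y$. Pick $\xi\in Y^{\perp\perp}\setminus X$ and a dense sequence $(v_j)_{j\ge1}$ in $Y$. The norm of $\xi$ on the annihilator of $\{v_1,\dots,v_n\}$ is the distance from $\xi$ to the span of these vectors, so it is at least $\operatorname{dist}(\xi,X)>0$. There is therefore a bounded sequence $(a_n)_{n\ge1}$ in $X^*$ with $\la a_n,\xi\ra=1$ and $\la a_n,v_j\ra=0$ for $j\le n$. Define
$$
h(y):=\inf_{n\ge1}\Big(1+\frac1n+\la a_1-3a_n,y\ra\Big),\qquad f:=\max\{h,0\}.
$$
By (\ref{obs}), $(\xi,0)\in R^0f$.

The function $-h$ is convex and Lipschitz, and $f-h$ vanishes near $0$ because $h(0)=1$. If $\del$ is exact, there is thus $y^*\in\del f(0)$ with $h\le1+y^*$ on $X$. For fixed $j$ and small $|s|$ we have $h(sv_j)=1+s\la a_1,v_j\ra$, since this is the infimum over $n\ge j$ and the finitely many other terms are larger. It follows that $y^*=a_1$ on $Y$. Hence $\la y^*,0-\xi\ra=-1$, and $(\xi,0)\notin(\del f)^0$.
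\ps
(B) One implication is contained in Theorem \ref{main}. If $X$ is not Asplund, it has an equivalent norm $p$ which is nowhere Fr\'echet differentiable \cite[Section I.5]{DGZ93}. Since $p$ has a subgradient at every point, a Fr\'echet subgradient of $f:=-p$ at a point would make $p$ Fr\'echet differentiable there. So $\del_Ff$ is empty and $(\del_Ff)^0=X^{**}\times X^*$, while $(0,0)\notin R^0f$.
\ps
(C) Assume (a), and take $\del=\del_Z$, which is a subdifferential by Proposition \ref{dZ}. If $(\xi,x^*)\in R^\eps f$ and $\xi\in Z$, then (\ref{slope}) and the definition of $\del_Z$ give $\la y^*-x^*,\xi-y\ra\le\eps$ for all $(y,y^*)\in\del_Zf$. That is, $(\xi,x^*)\in(\del_Zf)^\eps$. With Theorem \ref{main}, this proves (b).

Assume (b), let $(\xi_1,0)$ and $(\xi_2,0)$ be in $R^0f$, and let $\del$ correspond to $Z=\{\xi_1,\xi_2\}$. The set $\{\xi:(\xi,0)\in(\del f)^0\}$ is convex and contains $\xi_1$ and $\xi_2$. Since $(\del f)^0\subset R^0f$, we get (c).

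Finally, suppose that (a) fails. Let $(e_n)\subset X$ be equivalent to the unit basis of $\ell_1$, and let $\xi\in X^{**}$ be a weak$^*$ cluster point of $(e_n)$. By the Hahn--Banach theorem, the map $\pi(a):=(\la a,e_n\ra)_n$ sends some weak$^*$ compact set $P\subset X^*$ onto $\{-1,1\}^{\mathbb N}$. By compactness and Zorn's lemma, we may take $P$ minimal with this property. Let $P_+$ (respectively $P_-$) be the set of $a\in P$ such that $\pi(a)$ is eventually equal to $1$ (respectively $-1$). The sets $\pi(P_\pm)$ are dense in $\{-1,1\}^{\mathbb N}$, so both $P_+$ and $P_-$ are weak$^*$ dense in $P$, by minimality. Consequently, in
$$
f(y):=\inf_{a\in P}\max\{1-\la a,y\ra,0\}\qquad(y\in X),
$$
we may replace $P$ by either of them. As $\la a,\pm\xi\ra=1$ for $a\in P_\pm$, (\ref{obs}) shows that $(\xi,0)$ and $(-\xi,0)$ belong to $R^0f$. But $f(0)=1$ and $f(e_1)=0$, so $(0,0)\notin R^0f$, and (c) fails.
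\end{proof}

By (A) and (B), every nonreflexive Asplund space carries a Lipschitz function whose Fr\'echet and Clarke subdifferentials have different bidual polars. When $X$ contains $\ell_1$, the last example shows that $R^0f$ need not be the bidual polar of any graph. We leave one question open: for which non-Asplund spaces not containing $\ell_1$ can the subdifferential in (C)(b) be chosen independently of $Z$?

\end{document}
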